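# Identifying Outcome-oriented Root Causes under Hidden Confounding Takes Quasi-Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-Oriented Root-Cause Analysis (OORCA) seeks the **intervened ancestors** of an outcome, given normal data, abnormal data and no causal graph. Its existing guarantee assumes that nothing is hidden. Non-Gaussian noise is known to make ancestors identifiable under hidden confounding, but identifiability does not say how much data is needed. We determine this cost for linear models, up to a constant factor in the exponent. Suppose that at most $k$ non-Gaussian sources first enter the system at each variable, that Gaussian confounding is arbitrary, and that $L$ bounds the range of scales in the model. Then the minimax sample complexity is $L^{\Theta(k\log L/\log 2k)}$, apart from a factor logarithmic in the number $p$ of variables and quadratic in the inverse margin. For fixed $k$ and polynomial scales this is $p^{\Theta(\log p)}$. The upper bound uses no instruments and no eigenvalue condition, and for fixed $k$ it is attained in time polynomial in the size of the data. The lower bound holds for every method, even when the only question is whether one edge exists.

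## 1 Introduction

When an outcome such as a delivery time or a service latency becomes abnormal, **Root-Cause Analysis (RCA)** searches for the mechanisms that changed (Varici et al., 2021; Ikram et al., 2022; Budhathoki et al., 2022). Many of them may be irrelevant to that outcome. Anonymous (n.d.) therefore introduced **OORCA**, which asks only for the intervened ancestors of the outcome. Their cross-regression method builds on ancestor regression (Schultheiss & Bühlmann, 2023) and assumes independent noise terms. They leave hidden confounding open and suggest that it calls for instrumental variables.

With *unlimited* data, non-Gaussianity can replace instruments. Overcomplete independent component analysis (ICA) identifies the effects of all noise sources, and under faithfulness these determine the ancestors (Hoyer et al., 2008; Salehkaleybar et al., 2020). However, finite-sample guarantees for noisy or overcomplete ICA depend on a smallest singular value (Arora et al., 2012; Goyal et al., 2014). For a causal effect matrix this value can be exponentially small in $p$, as it is for the bidiagonal matrix with entries 1 and 2. It has therefore been unclear whether the true cost is polynomial or exponential.

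We show that it is neither. Let $k$ be the largest number of non-Gaussian sources that first enter at one variable, let $L$ bound the range of scales, and put
$$\nu=\frac{k\log L}{\log(2k)}.$$
Our contributions are the following:

- **A structural theorem.** Acyclicity forces every source, hidden or not, to be isolated by a polynomial of degree $O(\nu)$ and norm $L^{O(\nu)}$, however ill-conditioned the effect matrix is (Theorem 1).
- **An algorithm.** The **C**ross-**C**umulant **R**oot-**C**ause (CCRC) method recovers the effects of all sources without faithfulness or sparsity (Theorem 2). Under a margin $\varepsilon$, it solves OORCA exactly from $L^{O(\nu)}\varepsilon^{-2}\log p$ samples (Theorem 3).
- **A matching lower bound.** Every method needs $L^{\Omega(\nu)}$ samples, provided $k$ is at most a small power of $L$ (Theorem 4).

## 2 Problem Definition

**Notations.** The observed variables are $X_1,\dots,X_p$, and the outcome is $Y=X_p$. Each variable belongs to its own ancestor set $An(\cdot)$ and descendant set $De(\cdot)$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute coefficients. Directions are compared by
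$$\operatorname{dist}(v,a)=\min_{\pm}\big\|v/\|v\|_\infty\pm a/\|a\|_\infty\big\|_\infty .$$

**Data Generation Process.** We keep the linear acyclic model of Anonymous (n.d.) but let its noise terms be dependent:
$$X=GX+Q\odot\Phi,\qquad \Phi=\Gamma\xi+Z. \tag{1}$$
Here $Q_j>0$, and the *sources* $\xi_1,\dots,\xi_m$ are independent, centered and of unit variance. The first $p$ columns of $\Gamma$ form the identity, so each variable has a private source. The other sources are hidden confounders. The vector $Z$ is centered Gaussian, independent of $\xi$, with arbitrary unknown covariance. The *ancestor weight matrix*
$$W=(I-G)^{-1}\operatorname{diag}(Q)\,\Gamma\in\mathbb R^{p\times m}$$
records the total effect of each source on each variable.

**Assumption 1** (Non-Gaussianity). *For a fixed integer $M$, every source has $(\mathbb E|\xi_l|^r)^{1/r}\le Mr$ for all $r\ge1$. For every integer $t\ge3$, it has a cumulant of some order $r\in[t,Mt]$ with $|\operatorname{cum}_r(\xi_l)|\ge M^{-r}$.*

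Uniform, exponential, Gumbel, Laplace and Poisson sources all qualify. Constants below may depend on $M$ and on nothing else.

Fix a causal order. The *entry point* $\pi(l)$ of source $l$ is the first variable that it affects. Put $a_l=W_{\cdot l}/W_{\pi(l),l}$ and $A=[a_1,\dots,a_m]$.

**Assumption 2** (Width and Scale). *For some $L\ge2$ and $1\le k\le L^2$:*

*(1) At most $k$ sources share an entry point.*

*(2) $\operatorname{Var}(X_i)\le L^2$ for all $i$, and $|W_{\pi(l),l}|\ge1$ for all $l$.*

*(3) Distinct sources with the same entry point satisfy $\|a_l-a_{l'}\|_\infty\ge1/L$.*

After a change of units, every model whose columns are pairwise non-parallel satisfies Assumption 2 for some $k$ and $L$. There may be nearly $(k-1)p$ non-Gaussian confounders, each with any number of children. We will repeatedly use
$$A_{\pi(l),l}=1,\qquad A_{il}=0\ \text{ if $i$ precedes }\pi(l),\qquad \sum_l A_{il}^2\le L^2. \tag{2}$$

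**Anomalies Modeling.** Abnormal data follow (1) with parameters $(\tilde G,\tilde Q)$, the same graph and the same law of $\Phi$. Variable $j$ is *intervened* if row $j$ of $(G,Q)$ changes. Any number of variables may be intervened, including $Y$. Assumption 2 applies to both regimes.

**Definition 1** (OORCA under Hidden Confounding). *Given $n$ independent samples from each regime, find the set $X^{RC}$ of intervened variables in $An(Y)$. The graph, the order, the number of confounders and the source laws are unknown.*

Exact recovery of a set requires a margin.

**Assumption 3** (Margin). *For some $\varepsilon\in(0,1/2]$, we have $|W_{il}|,|\tilde W_{il}|\ge\varepsilon$ whenever $X_i$ is a descendant of source $l$. Every intervened $j$ has $|\log(\tilde Q_j/Q_j)|\ge\varepsilon$.*

The first clause quantifies faithfulness. The second quantifies the diagonal case of the regularity assumption of Anonymous (n.d.), under which an intervention on $j$ changes $W_{jj}=Q_j$. The edge weights into $j$ may change as well.

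**Distinction from the Original Setup.** The analysis of cross regression expresses both regimes through one realization of the noise, which amounts to paired samples. Here the two samples are independent.

## 3 Our Method: Cross-Cumulant Root-Cause Identification

The method takes the bounds $k,L,M,\varepsilon$ as inputs and sets
$$d=\lceil1360\nu\rceil,\quad s=d+4k,\quad \Lambda=L^{2400\nu},\quad r_0=3s+k+1,\quad R=Mr_0 .$$
The constants are not optimized. Since $k/3\le\nu\le L^3$, we have $R=O(\nu)$ and $R^R=L^{O(\nu)}$.

### 3.1 Pre-step: Estimating Cumulants

Define a linear functional on polynomials by $T(x_{i_1}\cdots x_{i_r})=\operatorname{cum}(X_{i_1},\dots,X_{i_r})$. Cumulants add over independent summands, and Gaussian cumulants vanish beyond order two. Hence, for $f$ homogeneous of degree $r\ge3$,
$$T(f)=\sum_l\kappa_{r,l}\,f(a_l),\qquad \kappa_{r,l}=\operatorname{cum}_r(W_{\pi(l),l}\,\xi_l). \tag{3}$$

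**Lemma 1.** *For a suitable constant $C_0$, let $\delta=L^{C_0\nu}\sqrt{\log(p/\alpha)/n}$ and suppose $\delta\le1$. Median-of-means estimates of the moments yield a linear functional $\hat T$ such that, with probability at least $1-\alpha$, $|\hat T(f)-T(f)|\le\delta\|f\|_1$ for every homogeneous $f$ of degree between $3$ and $R$.*

### 3.2 Isolating One Source at a Time

**Obstacle.** Regression separates sources by inverting $W$. Under hidden confounding, $W$ can have more columns than rows. Even when it is square, the unknown covariance of $Z$ prevents us from whitening it.

**Our Solution.** We separate sources with polynomials in place of linear forms. Let $\mathcal B$ be the set of monomials of degree $s$ in at most $4k+1$ distinct variables. For a list $\mathcal V$ of directions already found, define the polytope
$$\mathcal U(\mathcal V)=\{u\in\operatorname{span}\mathcal B:\ \|u\|_1\le\Lambda,\ \ |u(v)|\le\sqrt\delta\ \text{ for all }v\in\mathcal V\}.$$
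A factor $u^2$ with $u\in\mathcal U(\mathcal V)$ removes the sources already found from (3). Squaring makes earlier errors enter only at second order, as in orthogonal moment conditions (Chernozhukov et al., 2018). A second factor, found by grid search, removes all but one of the remaining sources. A rank-one check then certifies the result.

### 3.3 Algorithm Details

**Algorithm 1** (Source Recovery). Start with $\mathcal V=\emptyset$.

1. **Propose.** Run through all $j\in[p]$, all $r\in[r_0,R]$ and all
$$q=x_j\prod_{h=1}^{k-1}(x_{i_h}-t_hx_j),\qquad i_h\in[p],\quad t_h\in\delta\mathbb Z\cap[-L,L].$$
For each, let $u$ maximize $\hat T(u\,q\,x_j^{r-s-k})$ over $\mathcal U(\mathcal V)$, and form the candidate $f=u^2q\,x_j^{r-r_0}$.
2. **Score.** Form the matrix $H_f[i,g]=\hat T(fx_ig)$ for $i\in[p]$ and $g\in\mathcal B$. Take an entry of largest magnitude $\mu$. Let $y$ be its row, and let $v$ be its column divided by that entry. The score is $(\|H_f-vy^\top\|_\infty+\delta)/\mu$, or $\infty$ if $\mu=0$.
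3. **Update.** If the lowest score is at most $\sqrt\delta$, add the corresponding $v$ to $\mathcal V$ and return to step 1.
4. **Measure.** For each $v\in\mathcal V$, let $u$ maximize $u(v)$ over $\mathcal U(\mathcal V\setminus\{v\})$. For $i\in[p]$ and $r\in[r_0,R]$, output
$$\hat\kappa_r(v,i)=\hat T(u^2x_i^{r-2s})\,v_i^{2s}/u(v)^2 .$$

**Algorithm 2** (CCRC). Apply steps 1–3 to each regime separately.

1. Run Algorithm 1, and set $\operatorname{supp}(v)=\{i:|v_i|>\varepsilon/(2L)\}$.
2. Let $\widehat{De}(j)$ be the intersection of all supports that contain $j$.
3. Let $\hat\theta_{r,j}$ be the maximum of $|\hat\kappa_r(v,j)|$ over those $v$ with $\operatorname{supp}(v)=\widehat{De}(j)$.
4. Report $j$ if $Y\in\widehat{De}(j)$ in the normal regime and, for some $r\in[r_0,R]$, the two regimes' values of $\hat\theta_{r,j}$ differ by more than $\varepsilon M^{-R}/4$.

## 4 Theory: CCRC Has the Optimal Exponent

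All proofs are in the Appendix. The upper bounds rest on one deterministic statement.

**Theorem 1** (Isolating Polynomials). *Under Assumption 2, every source $l$ has a polynomial $u_l\in\operatorname{span}\mathcal B$ with $\|u_l\|_1\le\Lambda$, $u_l(a_l)=1$, and $u_l(a_{l'})=0$ for all $l'\ne l$.*

Triangularity bounds volumes from below, even though it does not bound the smallest singular value. As a result, a set of sources can be cancelled in (3) only by more than $2k$ times as many sources of comparable weight. These must be cancelled in turn. Bounded variance ends the cascade after $O(\log L/\log 2k)$ stages.

**Theorem 2** (Recovery of All Sources). *There is a constant $C$ such that the following holds under Assumptions 1 and 2. If $n\ge L^{C\nu}\log(p/\alpha)$, then with probability at least $1-\alpha$, Algorithm 1 returns exactly one vector $v_l$ per source. For all $l$, $i$ and $r\in[r_0,R]$,*
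$$\operatorname{dist}(v_l,W_{\cdot l})+\big|\hat\kappa_r(v_l,i)-\operatorname{cum}_r(W_{il}\xi_l)\big|\le L^{C\nu}\sqrt{\frac{\log(p/\alpha)}{n}} .$$

**Theorem 3** (Identification of Root Causes). *There is a constant $C$ such that, under Assumptions 1–3, CCRC returns exactly $X^{RC}$ with probability at least $1-2\alpha$ whenever $n\ge L^{C\nu}\varepsilon^{-2}\log(p/\alpha)$.*

### 4.1 Minimax Analysis: The Exponent Cannot Be Improved

The cascade described above can actually occur.

**Theorem 4** (Lower Bound). *There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $p\ge L\ge(2k)^{100}$. Suppose a method returns $X^{RC}$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3 with $\varepsilon=1/2$. Then it uses $n\ge L^{c\nu}$ samples.*

*For $k\ge2$ this already holds for two instances, one with no edge between observed variables and one with a single such edge, of weight $1$.*

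**Corollary 1.** *Let $M\ge M_0$, $L=p\ge(2k)^{100}$ and $1/p\le\varepsilon\le1/2$. The minimax sample complexity of OORCA under hidden confounding is*
$$p^{\Theta(k\log p/\log 2k)} .$$

This follows by combining Theorems 3 and 4. The case $k=1$ shows that Gaussian confounding alone already rules out polynomial sample complexity.

### 4.2 Computational Complexity Analysis

Under the conditions of Theorem 2, Algorithm 1 has at most $kp+1$ rounds, each with $(np)^{O(k)}$ candidates. Every monomial used involves $O(k)$ distinct variables, so the linear programs and matrices have size $(pR)^{O(k)}$. Each cumulant costs $R^{O(R)}n\le n^{O(1)}$ operations. Rounding the estimates and stored vectors to precision $\delta$ does not affect the analysis. The total time is therefore $(np)^{O(k)}$.

## 5 Related Work

**Root-Cause Analysis.** Varici et al. (2021) and Ikram et al. (2022) seek all intervened variables, while Budhathoki et al. (2022) attribute an outlier using a known causal model. Under hidden confounding, Yang et al. (2024) identify a superset of the intervention targets. The outcome-oriented formulation is due to Anonymous (n.d.).

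**Non-Gaussian Causal Discovery.** Reading ancestors from the supports of an overcomplete mixing matrix, as in step 2 of Algorithm 2, is due to Hoyer et al. (2008) and Salehkaleybar et al. (2020). Chen & Chan (2013) use cumulants against Gaussian confounders. Schkoda et al. (2024) peel off observed and hidden sources recursively from cumulants, and theirs is the closest earlier algorithm; see also Cai & Hara (2026). The finite-sample theories of Wang & Drton (2020) and Oh et al. (2026) assume that nothing is hidden. We know of no earlier matching bounds under hidden confounding.

**Noisy and Overcomplete ICA.** The guarantees of Arora et al. (2012) and Goyal et al. (2014) depend on the smallest singular value of the mixing matrix or of a tensor power of it. Bhaskara et al. (2014) bound the latter after a random perturbation. Theorem 1 supplies a worst-case bound from acyclicity. Anderson et al. (2014) prove exponential lower bounds for ICA in fixed dimension using interpolation and Poisson sources. We borrow both devices. The recursive construction, which keeps at most $k$ sources per entry point, is new.

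## 6 Conclusion

In linear non-Gaussian models, outcome-oriented root causes can be found under hidden confounding without instruments, and the worst-case cost is $L^{\Theta(k\log L/\log 2k)}$ samples. The result fixes the exponent only up to a constant factor, and our constants are far too large for CCRC to be used as written. Two settings remain open: (a) interventions that change edge weights but not the noise scale, and (b) non-linear mechanisms.

# Appendix

## A Proof of Theorem 1

Write $\operatorname{vol}(F)=\det(F^\top F)^{1/2}$, and let $a_{l,I}$ be the restriction of $a_l$ to the coordinates in $I$.

**Lemma 2.** *Let $S$ be a nonempty set of at most $L^7$ sources. There are $I\subseteq[p]$ with $|I|\le L^9$ and $h\in\{k+1,\dots,2k\}$ such that at most $|S|/(8k)$ of the $|S|$ singular values of $F_h=[a_{l,I}^{\otimes h}]_{l\in S}$ lie below $\tau=L^{-156k}$.*

*Proof.* Group $S$ by entry point. Let $I$ contain these entry points and, for each pair $l,l'$ within a group, one coordinate $i$ with $|A_{il}-A_{il'}|\ge1/L$. Then $|I|\le k|S|\le L^9$. For $k\le h\le2k$, let $F_{h,j}$ consist of the columns of $F_h$ with entry point $j$.

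*Within a group.* Fix $l$ in group $j$. Multiply the forms $(x_i-A_{il'}x_j)/(A_{il}-A_{il'})$ over the other members $l'$, and pad with a power of $x_j$ to reach degree $h$. The result has norm at most $L^{3k}$, equals $1$ at $a_l$, and vanishes on the rest of the group. Hence $\|F_{h,j}c\|_\infty\ge L^{-3k}\|c\|_\infty$ for all $c$, and so
$$\sigma_{\min}(F_{h,j})\ge L^{-4k}. \tag{4}$$

*Choice of degree.* Let $P_h=\prod_j\operatorname{vol}(F_{h,j})$. By (4), $P_k\ge L^{-4k|S|}$. Every column of $F_{2k}$ has norm at most $(L\sqrt{|I|})^{2k}\le L^{11k}$, so $P_{2k}\le L^{11k|S|}$. Therefore some $h\in\{k+1,\dots,2k\}$ has $P_h/P_{h-1}\le L^{15|S|}$.

*Across groups.* Consider the rows of $F_h$ whose first tensor index is $j$. By (2), they equal $F_{h-1,j}$ on group $j$ and vanish on later groups. Project each such row block onto an orthonormal basis of the column space of $F_{h-1,j}$. This contraction turns $F_h$ into a square block-triangular matrix with absolute determinant $P_{h-1}$. Thus $\operatorname{vol}(F_h)\ge P_{h-1}$.

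Orthonormalize within each group to write $F_h=V\Omega$, where $\Omega$ is block diagonal, $|\det\Omega|=P_h$ and $\sigma_{\min}(\Omega)\ge L^{-4k}$. Then $\operatorname{vol}(V)\ge L^{-15|S|}$. The columns of $V$ are unit vectors, so its singular values are at most $\sqrt{|S|}\le L^4$. If $z$ of them lie below $L^{-152k}$, then
$$L^{-15|S|}\le L^{4|S|-152kz},$$
which gives $z\le|S|/(8k)$. Finally, $\sigma_i(F_h)\ge L^{-4k}\sigma_i(V)$ for every $i$. ∎

*Proof of Theorem 1.* We show that every $c\in\mathbb R^m$ satisfies
$$\eta:=\max_{g\in\mathcal B}\Big|\sum_lc_l\,g(a_l)\Big|\ \ge\ \|c\|_\infty/\Lambda. \tag{5}$$
Given (5), the map $(\sum_{l'}c_{l'}g(a_{l'}))_{g}\mapsto c_l$ is a well-defined functional of norm at most $\Lambda$ on a subspace of $\ell_\infty(\mathcal B)$. A Hahn–Banach extension of it is the coefficient vector of $u_l$.

*Choice of level.* Normalize so that $\|c\|_\infty=|c_{l_0}|=1$, and put $j=\pi(l_0)$. Let $\beta=L^{-340k}$ and
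$$S_t=\{l:|c_l|\,|A_{jl}|^d\ge\beta^t\},\qquad t=0,1,\dots$$
These sets increase with $t$, and $l_0\in S_0$. The choice of $d$ gives $\beta^{-2/d}\le\sqrt{2k}$. Hence $A_{jl}^2\ge(2k)^{-t/2}$ on $S_t$, and (2) gives $|S_t|\le L^2(2k)^{t/2}$.

So there is a first $t$ with $|S_{t+1}|\le2k|S_t|$. It satisfies $(2k)^t\le|S_t|$, and therefore $(2k)^{t/2}\le L^2$. With $S=S_{t+1}$, we obtain
$$kt\le4\nu,\qquad |S|\le2kL^4\le L^7,\qquad |A_{jl}|\ge1/L\ \text{ on }S_t .$$
Take $I$, $h$ and $F=F_h$ from Lemma 2. Put $b_l=c_lA_{jl}^{s-2h}$ and
$$E=\sum_{l=1}^m b_l\,a_{l,I}^{\otimes h}\big(a_{l,I}^{\otimes h}\big)^{\top}.$$
Each entry of $E$ is one of the sums in (5), so $\|E\|_{\rm op}\le|I|^h\eta\le L^{18k}\eta$. Note that $d\le s-2h\le d+2k$.

*Sources outside $S$.* These have $|b_l|\le\beta^{t+1}L^{2k}$. Also $\sum_l\|a_{l,I}\|_2^{2h}\le(|I|L^2)^h\le L^{22k}$. Their contribution to $E$ has operator norm at most $\beta^{t+1}L^{24k}=\beta^tL^{-316k}$.

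*Sources in $S$.* These contribute $FBF^\top$, where $B=\operatorname{diag}(b_l)_{l\in S}$ and $|b_l|\ge\beta^tL^{-2k}$ on $S_t$. Let $\mathcal Y$ be the space of vectors supported on $S_t$ that are orthogonal to the right singular vectors of $F$ with singular value below $\tau$. Its codimension in $\mathbb R^{S_t}$ is at most $|S|/(8k)\le|S_t|/4$. Hence some unit vector $y\in\mathcal Y$ has $By\in\mathcal Y$.

Write $y=F^\top x$ and $By=F^\top x'$, with $\|x\|_2\le1/\tau$ and $\|x'\|_2\le\|By\|_2/\tau$. Then $x'^\top FBF^\top x=\|By\|_2^2$, so
$$\|FBF^\top\|_{\rm op}\ge\tau^2\|By\|_2\ge\beta^tL^{-314k}.$$
Combining the three bounds gives $\eta\ge\frac12\beta^tL^{-332k}\ge\beta^{t+1}$. Since $k(t+1)\le7\nu$, this is at least $1/\Lambda$. ∎

## B Proofs of the Upper Bounds

Write $x\lesssim y$, or $x=O_*(y)$, when $|x|\le L^{O(\nu)}y$. By Assumptions 1 and 2, $|\kappa_{r,l}|\lesssim1$ for all $r\le R$, and each source has an order $r\in[r_0,R]$ with $|\kappa_{r,l}|\ge M^{-R}\gtrsim1$. By (2) and Cauchy–Schwarz, every homogeneous polynomial $g$ of degree between $2$ and $R$ satisfies
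$$\sum_l|g(a_l)|\le L^R\|g\|_1. \tag{6}$$
This is why the number of sources never enters the bounds.

### B.1 Proof of Lemma 1

The Marcinkiewicz–Zygmund and Minkowski inequalities give $(\mathbb E|X_i|^{2R})^{1/2R}=O(LR^{3/2})$. By Hölder's inequality, each monomial in $X$ of degree at most $R$ has second moment $\lesssim1$. There are at most $(p+1)^R$ such monomials.

Split the sample into $\Theta(R\log(p/\alpha))$ blocks, and estimate each moment by the median of its block means. By the inequalities of Chebyshev and Hoeffding and a union bound, all errors are $\lesssim\sqrt{\log(p/\alpha)/n}$ with probability at least $1-\alpha$.

A cumulant of order at most $R$ is a sum of at most $R^R$ products of moments. Each product has total degree at most $R$ and a coefficient of size at most $R!$. Plugging in the estimates therefore multiplies the error by $L^{O(\nu)}$. Extend to polynomials by linearity. ∎

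### B.2 Proof of Theorem 2

Work on the event of Lemma 1. For large $C$, each of the finitely many factors $L^{O(\nu)}$ below is at most $\delta^{-1/10}$.

We argue by induction over rounds. The hypothesis is that the stored vectors lie within distance $\delta^{2/3}$ of the columns of distinct sources. Call these sources *found* and the others *missing*. Nothing else is carried between rounds, so the implied constants do not accumulate.

On the cube $[-1,1]^p$, every $u\in\operatorname{span}\mathcal B$ with $\|u\|_1\le\Lambda$ is $s\Lambda$-Lipschitz in the sup norm. The hypothesis and Theorem 1 therefore give
$$|u(a_l)|\lesssim\sqrt\delta\ \ \text{for $u\in\mathcal U(\mathcal V)$ and $l$ found},\qquad \pm u_l\in\mathcal U(\mathcal V)\ \ \text{for $l$ missing}. \tag{7}$$
Every candidate has $\|f\|_1\lesssim1$ and degree $r-s-1$. Put $c_l=\kappa_{r,l}f(a_l)$. By (3) and (7),
$$H_f[i,g]=\sum_lc_lA_{il}\,g(a_l)+O_*(\delta),\qquad |c_l|\lesssim\delta\ \text{ for $l$ found}. \tag{8}$$

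*A low score certifies a missing source.* Suppose a candidate has score $\zeta\le\sqrt\delta$. Then $\mu\ge\sqrt\delta$. By (6) and (8), $\mu\lesssim\max_l|c_l|+\delta$, so some $l$ has $|c_l|\gtrsim\mu$. By (8), this $l$ is missing. Multiplying $H_f-vy^\top$ by the coefficient vector of $u_l$ gives
$$\|c_la_l-\langle y,u_l\rangle v\|_\infty\lesssim\zeta\mu .$$
Since $\|c_la_l\|_\infty\gtrsim\mu$, we get $\operatorname{dist}(v,a_l)\lesssim\zeta$.

*If a source is missing, some score is $\lesssim\delta$.* Among the missing sources, take $l$ with the earliest entry point $j$. Take $r\in[r_0,R]$ with $|\kappa_{r,l}|\gtrsim1$. For each other source $l'$ entering at $j$, choose a coordinate $i$ with $|A_{il}-A_{il'}|\ge1/L$ and a grid point $t$ within $\delta$ of $A_{il'}$. Include the factor $x_i-tx_j$ in $q$, and let any unused factors equal $x_j$.

Then $|q(a_l)|\ge(2L)^{-k}$. We have $|q(a_{l'})|\lesssim\delta$ for the at most $k-1$ other sources entering at $j$, and $q(a_{l'})=0$ for those entering later. By (6) and (7), every $u\in\mathcal U(\mathcal V)$ satisfies
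$$\hat T(u\,q\,x_j^{r-s-k})=\kappa_{r,l}\,q(a_l)\,u(a_l)+O_*(\sqrt\delta).$$
Since $\pm u_l$ are feasible, the maximizer has $|u(a_l)|\ge1/2$. Its candidate thus has $|c_l|\gtrsim1$, while $|c_{l'}|\lesssim\delta$ for all $l'\ne l$.

By (6) and (8), $H_f$ is entrywise within some $\delta'\lesssim\delta$ of a rank-one matrix whose $(j,x_j^s)$ entry is $c_l$. So $\mu\gtrsim1$, and every $2\times2$ minor of $H_f$ has size at most $4\mu\delta'+2\delta'^2$. Each entry of $H_f-vy^\top$ is such a minor divided by $\pm\mu$. The score is therefore $\lesssim\delta$.

The two claims show that each round stores a missing source with error $\lesssim\delta$, which preserves the hypothesis. They also show that the loop ends exactly when every source is found.

*Step 4.* Let $v=v_l$. Since $\pm u_l$ are feasible, the maximizer has $u(v)\gtrsim1$. As in (7), $|u(a_{l'})|\lesssim\sqrt\delta$ for $l'\neq l$. By (6) and the homogeneity of $u$,
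$$\hat T(u^2x_i^{r-2s})=\kappa_{r,l}\,u(a_l)^2A_{il}^{r-2s}+O_*(\delta),\qquad \frac{v_i^s}{u(v)}=\frac{A_{il}^s}{u(a_l)}+O_*(\delta).$$
Hence $\hat\kappa_r(v,i)=\kappa_{r,l}A_{il}^r+O_*(\delta)$, and $\kappa_{r,l}A_{il}^r=\operatorname{cum}_r(W_{il}\xi_l)$. ∎

### B.3 Proof of Theorem 3

Apply Theorem 2 to both regimes. For large $C$, all errors are below $\min\{\varepsilon/(2L),\,\varepsilon M^{-R}/8\}$.

By Assumption 3, a column of $W$ scaled to unit sup norm has magnitude at least $\varepsilon/L$ on the descendants of its source, and it is zero elsewhere. So the estimated supports are exactly these descendant sets. Every support containing $j$ contains $De(j)$, and the private source of $j$ has support $De(j)$. Thus $\widehat{De}(j)=De(j)$.

Let $\mathcal E_j$ be the set of sources with support $De(j)$. It is the same in both regimes. A source $l\in\mathcal E_j$ affects no parent of $j$, so $W_{jl}=Q_j\Gamma_{jl}$ and $\tilde W_{jl}=\tilde Q_j\Gamma_{jl}$. The quantity $\theta_{r,j}=\max_{l\in\mathcal E_j}|\operatorname{cum}_r(W_{jl}\xi_l)|$ therefore satisfies
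$$\tilde\theta_{r,j}=(\tilde Q_j/Q_j)^r\,\theta_{r,j}.$$
If $j$ is not intervened, the two regimes agree for every $r$. If $j$ is intervened, its private source supplies an $r$ with $\theta_{r,j}\ge M^{-R}$. The regimes then differ by at least $(1-e^{-\varepsilon})M^{-R}\ge\varepsilon M^{-R}/2$. Step 4 of Algorithm 2 separates the two cases. ∎

## C Proof of Theorem 4

We build two systems in which an intervened variable $J$ is, respectively, not an ancestor and an ancestor of $Y$. The difference is masked by changing the laws of other sources. Set
$$k'=\max(k-1,1),\quad \gamma=\log_2(16k'),\quad D=\Big\lfloor\frac{\log L}{8\gamma}\Big\rfloor,\quad N=k'D,\quad \lambda=2D\gamma .$$
Since $\gamma\le6\log(2k)$, the hypothesis gives $D\ge2$. Moreover,
$$e^{4\lambda}\le L,\qquad 84N\le(16k')^D\le e^{\lambda/2},\qquad \lambda N=\Omega(\nu\log L). \tag{9}$$

**Step 1: an extrapolation rule with rapidly decaying weights.** For $i=1,\dots,N$, define the nodes and their Lagrange weights at $0$:
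$$x_i=i^2g_i,\qquad g_i=N^{-2}\exp\!\Big(-\lambda-\frac{\lambda}{\lceil i/k'\rceil}\Big),\qquad w_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$
The sequence $g_i$ is nondecreasing, so
$$|w_i|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\ \prod_{j<i}\frac{g_j}{g_i}.$$
The first product equals $2(N!)^2/((N-i)!\,(N+i)!)\le2$. With $b=\lceil i/k'\rceil$, the second equals $\exp(-k'\lambda\sum_{t=2}^b1/t)$. Also $\sum_{t=2}^b1/t\ge\log\frac{b+1}2\ge\frac12\log b$. Hence $|w_i|\le2b^{-N\gamma}$, which gives
$$|w_i|\le2,\qquad \sum_{i>k'}|w_i|^{1/N}\le2k'\sum_{b\ge2}b^{-\gamma}\le\frac14 . \tag{10}$$

Let $\varphi_z$ be the standard Gaussian density centered at $z$, and let $\mathbf e$ be a unit vector. If $|\psi|\le1$, the $N$-th derivative of $t\mapsto\int\psi\,\varphi_{z+t\mathbf e}$ is bounded by $\sqrt{N!}$, the Gaussian $L^2$ norm of the $N$-th Hermite polynomial. The Lagrange remainder formula gives
$$\Big\|\varphi_z-\sum_iw_i\,\varphi_{z+x_i\mathbf e}\Big\|_{L^1}\le\prod_ix_i\le e^{-\lambda N}. \tag{11}$$

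**Step 2: the cascade.** Put $y^0=x_1\mathbf e_J$ and $y^1=x_1\mathbf e_J+x_1\mathbf e_Y$. We build an infinite forest in which each node $v$ has a base point $z_v$, a weight $c_v$ and a new coordinate $\mathbf e_v$.

- There are $N$ roots. Root $i$ has base point $x_1\mathbf e_J+x_i\mathbf e_Y$ and weight $w_i-\mathbf 1\{i=1\}$. Since $w_1\in[1,2]$, these weights have size at most $2$.
- Node $v$ generates the points $z_v+x_i\mathbf e_v$ with weights $c_vw_i$. Those with $i\le k'$ are its *columns*. Those with $i>k'$ are the base points and weights of its children.

By (10), $\sum_v|c_v|^{1/N}\le3N$ and $\sum_v|c_v|\le3N$. Keep only the nodes with $|c_v|\ge e^{-\lambda N}$. There are at most $3Ne^\lambda$ of them, and the parent of a kept node is kept. The discarded nodes have total absolute weight at most $3Ne^{-\lambda(N-1)}$.

Let $y_l$ range over the columns of the kept nodes, with weights $\omega_l\in[-4,4]$. Apply (11) once at $y^0$ in direction $\mathbf e_Y$, and once at each kept $z_v$ in direction $\mathbf e_v$. The terms at kept base points cancel, leaving
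$$\Big\|\varphi_{y^1}-\varphi_{y^0}+\sum_l\omega_l\,\varphi_{y_l}\Big\|_{L^1}\le(1+3N)e^{-\lambda N}+3Ne^{-\lambda(N-1)}\le\Delta:=7Ne^{-\lambda(N-1)}. \tag{12}$$

**Step 3: the two systems.** The variables are $J$, $Y$ and the kept nodes. There are at most $e^{2\lambda}\le p$ of them, and we pad with isolated variables. System $t\in\{0,1\}$ has the following columns:

- $y^t$, with intensity $1$. This is the private column of $J$.
- Each $y_l$, with intensity $5+t\omega_l\in[1,9]$. If $k=1$, it is the private column of its node. If $k\ge2$, it is a hidden confounder.
- $x_1\mathbf e_i$, with intensity $1$, for each variable $i$ that still lacks a private column.

Multiply each column by an independent Poisson variable with the stated intensity, sum the results, and add a standard Gaussian vector. Call this $V$, let $V'$ be an independent copy, and set $X=(V-V')/x_1$.

Order the variables from the deepest nodes to the roots, followed by $J$ and then $Y$. The private columns of the resulting $W$ form a triangular matrix $W_0$. Let $Q$ be its diagonal, $G=I-\operatorname{diag}(Q)W_0^{-1}$ and $\Gamma=W_0^{-1}W$. Let $Z$ be $W_0^{-1}$ times the Gaussian part of $X$. This puts $X$ in the form (1). In the abnormal regime take $\tilde G=G$ and $\tilde Q=2Q$, so that $\tilde X$ has the law of $2X$.

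*Assumption 1.* Each source is a standardized difference of two independent Poisson variables of intensity $\vartheta\in[1,9]$. These are uniformly sub-exponential, and their even cumulants are $(2\vartheta)^{1-r/2}\ge5^{-r}$.

*Assumption 2.* At most $k$ columns enter at each variable. The nonzero entries of the columns, divided by $x_1$, lie in $[1,e^{2\lambda}]$. At most $e^{2\lambda}$ sources affect any variable, and $x_1^{-2}\le e^{6\lambda}$. So all variances in both regimes are at most $80e^{6\lambda}\le L^2$. Normalized columns that share an entry point have distinct $J$-coordinates in $\{0,1,2^{-2},\dots,k'^{-2}\}$. These differ by at least $k'^{-3}\ge1/L$.

*Assumption 3.* Any column that is nonzero at a variable $i$ is nonzero on the whole support of the private column of $i$. Hence the coordinate subspace on each column's support is invariant under $W_0$, and so under $W_0^{-1}$. It follows that the descendants of each source are exactly its support, where its effects are at least $1$. Also $\log2>1/2$.

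Thus $J\in X^{RC}$ in system 1 but not in system 0. For $k\ge2$, we have $G=0$ in system 0, and the only nonzero entry of $G$ in system 1 is $G_{YJ}=1$.

**Step 4: indistinguishability.** Write $[y]$ for the unit mass at $y$. Let $\Pi_t$ be the measure that places each intensity of system $t$ at its column. Then
$$\rho:=\Pi_1-\Pi_0=[y^1]-[y^0]+\sum_l\omega_l[y_l].$$
For $t\in[0,1]$, put $\Pi_t=\Pi_0+t\rho$. The corresponding Poisson sum has law $P_t=e^{-\Pi_t(\mathbb R^p)}\sum_{j\ge0}\Pi_t^{*j}/j!$. Hence
$$\frac{d}{dt}\,(P_t*\varphi_0)=P_t*\big(\rho*\varphi_0-\rho(\mathbb R^p)\,\varphi_0\big).$$
By (12), $|\rho(\mathbb R^p)|\le\|\rho*\varphi_0\|_{L^1}\le\Delta$. The derivative thus has $L^1$ norm at most $2\Delta$, and the two laws of $V$ are within total variation distance $\Delta$.

The $n$ normal and $n$ abnormal samples are the same function of $4n$ independent copies of $V$ in both systems. A method that succeeds with probability $2/3$ on both must have $4n\Delta\ge1/3$. By (9) and $N\ge2$,
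$$n\ \ge\ \frac{e^{\lambda(N-1)}}{84N}\ \ge\ e^{\lambda(N-3/2)}\ \ge\ e^{\lambda N/4}\ \ge\ L^{c\nu}.\qquad∎$$
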